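# Partially Interpretable Decision Lists without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially interpretable model lets a short decision list handle part of the population and leaves the rest to a black box. Suppose some list of $k$ rules, chosen from $N$ candidates, has coverage $c$ and mistake rate $b$. Frost, Lipton, Mansour and Moshkovitz (2024) find a list with $4k$ rules, coverage $c/2$ and mistake rate $4b$. Their algorithm examines about $N^k$ conjunctions, which costs as much as finding the optimum by exhaustive search. We reduce the exponent to $\delta k+O(1)$ for every constant $\delta>0$. For any constants $\gamma,\varepsilon>0$, we find in this time a list with $O(k)$ rules, coverage $(1-\gamma)c$ and mistake rate $O(b)+\varepsilon$. The mistake rate improves to $(1+\gamma)b+\varepsilon$ if individual rules may hand an input to the black box, or if $k^{O(1)}$ rules are allowed. With longer lists, whose length still depends only on $k$, the exponent drops to $O(\sqrt k\log k)$.

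**Keywords:** Interpretability, Decision List, Abstention, Approximation Algorithms

## 1. Introduction

A person affected by an automated decision can act on a short condition that determines the outcome. Decision lists supply such conditions, but they are often less accurate than opaque classifiers. A partially interpretable model combines the two: a list decides the cases it can, and a black box decides the others. A good list is short, covers many examples, and is rarely wrong on those it covers.

Frost et al. (2024) gave simultaneous guarantees for these three goals. Suppose a list of $k$ rules from a family $\mathcal R$ of size $N$ has coverage $c$ and mistake rate $b$. For $0<\alpha<\beta<1$, their greedy algorithm returns at most $k/\alpha$ rules with coverage at least $(1-\beta)c$ and mistake rate at most $b/(\beta-\alpha)$.

The difficulty is that a late rule may be accurate only after all earlier rules have removed their examples. The greedy algorithm handles this by scanning all conjunctions of up to $k$ conditions. In that much time one can find the optimal list exactly (Claim 4), so sharper constants at the same running time would not improve on exhaustive search. This paper shows that a short and nearly optimal list can be found while examining only a small fraction of the $k$ rules at once.

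### 1.1. Our results

Let $n$ be the number of training examples.

**Theorem 1 (main theorem, informal)** *Fix $\delta,\gamma,\varepsilon>0$. If some list of length $k$ has coverage $c$ and mistake rate $b$, then in expected time $N^{\delta k+O(1)}\mathrm{poly}(n)$ one can find each of the following, with coverage at least $(1-\gamma)c$:*

*(a) a list of $O(k)$ rules with mistake rate at most $O(b)+\varepsilon$, where the constant in $O(b)$ does not depend on $\varepsilon$;*

*(b) a list of $O(k)$ rules, some of which hand the input to the black box, with mistake rate at most $(1+\gamma)b+\varepsilon$;*

*(c) a list of $k^{O(1)}$ rules, none of which hands off, with mistake rate at most $(1+\gamma)b+\varepsilon$.*

*Every output rule is a conjunction of $O(k)$ conditions or negated conditions from $\mathcal R$.*

Nothing is assumed about the data or the noise, and the hidden constants do not depend on $N$, $n$, $c$ or $b$. When $b>0$, taking $\varepsilon\approx\gamma b$ makes the guarantees purely multiplicative, with length $k\,(2/b)^{O(1)}$ in (a) and (b).

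The full statement, Theorem 3, trades time against length. At one end, the guarantee in (b) is reached in time $N^{O(\sqrt k\log k)}\mathrm{poly}(n)$ by a list whose length depends only on $k$.

The speedup has costs. Rules contain $O(k)$ conditions rather than $k$, and the constants grow quickly with $1/\delta$. There is also the additive $\varepsilon$, whose removal would give an equally fast approximation algorithm for Set Cover (Claim 5).

### 1.2. Related work

Table 1 compares the guarantees. To our knowledge, no earlier algorithm approximates length, coverage and mistakes together in time $N^{\delta k}$. For the comparison, note that $\binom Nk\ge N^{k/2}$ when $k\le\sqrt N$.

*Table 1: Guarantees for fixed $\delta,\gamma,\varepsilon$. Polynomial factors in the time are omitted.*

| Method | Time | Length | Coverage | Mistakes |
|---|---|---|---|---|
| Frost et al. (2024) | at least $\binom Nk$ | $4k$ | $c/2$ | $4b$ |
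| Exhaustive search | $\sum_{i\le k}\binom Ni$ | $k$ | $c$ | $b$ |
| Theorem 1(a) | $N^{\delta k}$ | $O(k)$ | $(1-\gamma)c$ | $O(b)+\varepsilon$ |
| Theorem 1(b), with hand-offs | $N^{\delta k}$ | $O(k)$ | $(1-\gamma)c$ | $(1+\gamma)b+\varepsilon$ |
| Theorem 1(c) | $N^{\delta k}$ | $k^{O(1)}$ | $(1-\gamma)c$ | $(1+\gamma)b+\varepsilon$ |

Other hybrid models use rule sets (Wang and Lin, 2021) or trees with deferring leaves (Heile et al., 2026; Schwartz et al., 2026). Our hand-off rules are the list analogue of such leaves. Schwartz et al. choose the deferring leaves of a given tree by solving a knapsack problem, and they prove an additive bound that depends on the quality of that tree and the homogeneity of the black box. Our second algorithm also ends with a knapsack step.

Without noise, decision lists can be learned in polynomial time (Rivest, 1987), and short hypotheses can be found when the labels alternate only a few times (Dhagat and Hellerstein, 1994). With noise, linear programming over approximating polynomials is the standard tool (Kalai et al., 2005). Kanade and Thaler (2014) apply it to the reliable learning model of Kalai et al. (2009), which allows abstention. These regression methods return thresholded polynomials, which may involve all $N$ candidates. Our task is to obtain a short list.

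We borrow several ingredients. Cutting a list into blocks and using Chebyshev polynomials goes back to Klivans and Servedio (2006). Claim 9 is a variant of the degree–weight tradeoff for conjunctions in Kanade and Thaler (2014), which builds on Nisan and Szegedy (1994). We also use pair variables as in Sherali and Adams (1990), sampling of monomials as in Bruck and Smolensky (1992), and guessing of large items as in Sahni (1975). Ordering rules by the number of satisfied conjunctions is a known device; see, for example, Filmus and Minzer (2026). Our contribution is the two relaxations and their rounding to short lists.

## 2. Problem formulation

A rule consists of a Boolean condition and a label. It *fires* on an example that satisfies its condition. We are given a family $\mathcal R$ of $N\ge2$ rules, a training set $X$ of $n$ labeled examples, and a black box $f$.

**Definition 2 (partially interpretable decision list)** *A list is a sequence of rules. On input $x$ it returns the label of the first rule that fires. If none fires, it returns $\perp$, and the prediction is $f(x)$. A* list with hand-offs *may also contain rules whose label is $\perp$.*

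In both kinds of list, the conditions tested on an input determine the list's answer, so explanations remain sufficient. We measure a list in four ways.

1. **Length:** the number of rules.
2. **Coverage:** the fraction of $X$ on which the answer is not $\perp$.
3. **Mistake rate:** the fraction of covered examples that receive a wrong label.
4. **Width:** the largest number of literals in a rule. As in Frost et al. (2024), output rules are conjunctions of literals, that is, of conditions from $\mathcal R$ and their negations.

The *benchmark* is a list of $k\le N$ rules from $\mathcal R$, without hand-offs. It covers $C=cn\ge1$ examples and errs on $B=bC$ of them. The algorithms receive $k$, $C$ and $B$. If $C$ and $B$ are unknown, one can try all $O(n^2)$ pairs. We take $\gamma$ and $\varepsilon$ to be reciprocals of integers that are at least $2$.

For $T\subseteq\mathcal R$, the *test* $z_T(x)$ is $1$ if no rule of $T$ fires on $x$, and $0$ otherwise. A test is a conjunction of $|T|$ literals. We write $a_+=\max(a,0)$.

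## 3. Algorithm

Fix an integer $1\le L\le k$ and let $m=\lceil k/L\rceil$. A *block* is a list of at most $m$ distinct rules from $\mathcal R$, possibly empty, that covers at most $C$ examples. Let $A_g(x)$ indicate that block $g$ covers $x$, and let $E_g(x)$ indicate that it covers $x$ with a wrong label.

The benchmark is a concatenation of $L$ blocks, one for each *level* $j\in[L]$. Both algorithms solve a linear program in which $\mu_j(g)$ stands for "$g$ is the $j$th block". The variable $\pi_{j,g}(x)$ stands for "$g$ is the $j$th block and no earlier block covers $x$". The shared constraints are

$$\sum_g\mu_j(g)=1,\qquad 0\le\pi_{j,g}(x)\le\mu_j(g),\tag{1}$$

$$\operatorname{cov}(x):=\sum_{j,g}A_g(x)\pi_{j,g}(x)\le1,\qquad \sum_{x\in X}\operatorname{cov}(x)=C,\tag{2}$$

$$\sum_{x\in X}\sum_{j,g}E_g(x)\pi_{j,g}(x)\le B.\tag{3}$$

A *draw at level $j$* is a block $g\sim\mu_j$ together with a random *gate*, which is a Boolean function of a few tests. The draw *passes* $x$ if $A_g(x)=1$ and the gate is open on $x$. Draws are independent.

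**Conjunctive gates.** For $i<j$, the first algorithm adds variables $\nu_{ij}(h,g)\ge0$, standing for "$h$ is the $i$th block and $g$ is the $j$th". They satisfy

$$\begin{gathered}\sum_h\nu_{ij}(h,g)=\mu_j(g),\qquad \sum_g\nu_{ij}(h,g)=\mu_i(h),\\ \pi_{j,g}(x)\ge\mu_j(g)-\sum_{i<j}\sum_h\nu_{ij}(h,g)A_h(x).\end{gathered}\tag{4}$$

**Algorithm 1.** Let $M=8L\,9^L/\gamma$. Let $Q=2^q$ be the least power of two with $Q^3\ge8ML/\varepsilon$.

1. Find a solution of (1)–(4).
2. In each of $M$ rounds, make one draw at every level. The gate of a block $g$ at level $j$ is the OR of $Q$ independent tests $z_T$. To form one such $T$, sample $4q$ independent blocks from $\nu_{ij}(\cdot,g)/\mu_j(g)$ for each $i<j$, and collect all their rules.
3. For each draw and each of its tests, append the rules of its block in order, each conjoined with that test.
4. Return the list if it meets the coverage and mistake bounds of Theorem 3(a). Otherwise restart from Step 2.

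**Polynomial gates.** The second algorithm requires $L\le\sqrt k$ and uses the parameters

$$\sigma=\frac{\gamma}{10},\quad \rho=\frac{\sigma^3}{100},\quad \eta=\frac\rho L,\quad d=\Big\lceil L\log_2\frac2\eta\Big\rceil,\quad W=6^d,\quad w=\min\Big\{k,\ d\Big\lceil \frac{k}{L^2}\Big\rceil\Big\},$$

$$J=\rho^{-2},\qquad D=\Big\lceil\frac{2W^2}{\eta^2}\ln\frac2{\varepsilon\eta}\Big\rceil,\qquad t=1+LJ(D+1).$$

Given $H\subseteq\mathcal R$, let $U$ be the set of examples on which some rule of $H$ fires. A rule is *light* if it fires on at most $\sigma C$ examples outside $U$. The program $\mathrm{LP}(H)$ uses only blocks of light rules. It has additional real variables $a_{j,g,T}$ for $|T|\le w$. Its constraints are (1)–(3) and

$$\begin{gathered}\sum_T|a_{j,g,T}|\le W\mu_j(g),\qquad \Big|\pi_{j,g}(x)-\sum_Ta_{j,g,T}z_T(x)\Big|\le\eta\,\mu_j(g),\\ \operatorname{cov}(x)=1\quad\text{for }x\in U.\end{gathered}\tag{5}$$

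Auxiliary variables make the absolute values linear.

**Algorithm 2.**

1. Try all $H$ with $|H|\le\min\{k,1/\sigma\}$ until $\mathrm{LP}(H)$ is feasible, and take a solution.
2. Make $J$ draws at every level. For a block $g$ at level $j$, sample $D$ independent functions. Each is $W\operatorname{sign}(a_{j,g,T})z_T$ with probability $|a_{j,g,T}|/(W\mu_j(g))$, and is zero with the remaining probability. The gate is open where their average exceeds a threshold chosen uniformly from $[2\eta,1+2\eta]$.
3. Let $Y(x)$ be the number of draws that pass $x$, divided by $J$. Put $u(x)=\min\{1,Y(x)\}$.
4. Collect $z_H$, the tests $1-A_g$ of the drawn blocks, and the tests in the gates. These are at most $t$ tests. Partition $X$ into nonempty *cells* according to their values. On a cell $K$, the function $u$ has a constant value $u_K$.
5. If $u_K>0$, let $g_K$ be the block with the fewest mistakes on $K$ among the draws that pass $K$. Split $K$ into nonempty *pieces* according to the first rule of $g_K$ that fires.
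6. Inside $U$, select all pieces of the cells with $u_K\ge1-\sigma$. Outside $U$, sort the pieces by increasing mistake rate, and select the longest prefix of total size at most $\sum_{x\notin U}u(x)$.
7. Process the cells by decreasing number of true tests, breaking ties lexicographically. Let $\varphi_K$ be the conjunction of the tests that are true on $K$. If $u_K>0$, append a rule with condition $\varphi_K\wedge r$ for each $r$ in $g_K$, in order. Its label is that of $r$ if the corresponding piece was selected, and $\perp$ otherwise. End every cell with "if $\varphi_K$ then $\perp$".
8. Return the list if it meets the coverage and mistake bounds of Theorem 3(b). Otherwise restart from Step 2.

## 4. Provable guarantees

**Theorem 3 (main theorem)** *Assume that some list of $k$ rules from $\mathcal R$ has coverage $c>0$ and mistake rate $b$.*

*(a) For $1\le L\le k$, Algorithm 1 returns a list with coverage at least $(1-\gamma)c$ and*

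$$\text{length}\le2MQk\le2^{O(L)}\gamma^{-4/3}\varepsilon^{-1/3}k,\qquad \text{mistake rate}\le32Mb+\varepsilon\le\frac{2^{O(L)}}{\gamma}\,b+\varepsilon .$$

*Its width is at most $8qk$. The expected time is $N^{O(k/L)}\mathrm{poly}(n,2^L,1/\gamma,1/\varepsilon)$.*

*(b) For $1\le L\le\sqrt k$, Algorithm 2 returns a list with hand-offs that has coverage at least $(1-\gamma)c$ and*

$$\text{length}\le2^t(k+1),\qquad \text{mistake rate}\le(1+\gamma)b+\varepsilon,$$

*where $t\le(L/\gamma)^{O(L)}\log(1/\varepsilon)$. Its width is at most $tk+1$. The expected time is*

$$N^{O((k/L)\log(L/\gamma)+1/\gamma)}\,\mathrm{poly}(n,t).$$

*(c) Within the same time, the list in (b) can be replaced by a list without hand-offs that gives the same answers on $X$. It has length at most $(k+1)^{t+1}$ and width at most $(t+1)k$, and its answers do not depend on the order of its rules.*

For small $k$ we use exhaustive search. The following folklore dynamic program is related to the permutation pruning of Angelino et al. (2018).

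**Claim 4** *A list of length at most $k$, coverage at least $c$ and mistake rate at most $b$ can be found in $O\big(kn\sum_{i\le k}\binom Ni\big)$ operations.*

To obtain Theorem 1, choose a constant $L=L(\delta,\gamma)$ that makes the coefficient of $k$ in both exponents at most $\delta$. Apply Theorem 3 if $k\ge L^2$, and Claim 4 otherwise.

Two other choices of $L$ are of interest, again for fixed $\gamma$ and $\varepsilon$. Taking $L=\lfloor\sqrt k\rfloor$ in (b) gives time $N^{O(\sqrt k\log k)}\mathrm{poly}(n)$ for $k\ge2$, with length doubly exponential in $O(\sqrt k\log k)$. Taking $L=k$ in (a) gives length $2^{O(k)}$ and mistake rate $2^{O(k)}b+\varepsilon$ in time $2^{O(k)}\mathrm{poly}(N,n)$.

**The additive term.** A purely multiplicative guarantee must make no mistakes when $b=0$. This has the following consequence.

**Claim 5** *Fix $\kappa>0$ and a function $G$. Suppose that, whenever the benchmark has $c=1$ and $b=0$, an algorithm returns a list that mentions at most $G(k)$ rules of $\mathcal R$, has coverage at least $\kappa$, and makes no mistakes. Hand-offs are allowed. Then one call to this algorithm finds a set cover of size at most $G(k+1)$ in any instance that has one of size $k$.*

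Unless $\mathrm{W}[1]=\mathrm{FPT}$, no fixed-parameter algorithm approximates Dominating Set, and hence Set Cover, within a computable function of $k$ (Karthik et al., 2019; see also Lin, 2019). So, under the randomized form of this assumption, $\varepsilon$ cannot be dropped at the endpoint $L=k$. For time $N^{\delta k}$, Claim 5 is only a reduction, and we claim no lower bound.

### 4.1. Proof ideas

The programs never describe a complete list, and independently sampled blocks need not fit together. Each block therefore carries a gate that imitates its missing predecessors. The ideal gate opens on $x$ with probability

$$p_{j,g}(x):=\pi_{j,g}(x)/\mu_j(g).$$

In Algorithm 1, the gate is likely to open when the expected number of predecessors covering $x$ is at most $1/8$. It almost never opens when that number is at least $3/4$. Below $3/4$, constraint (4) charges any mistake to the budget (3). Gates can be closed often at one level only if earlier levels cover $x$ often. Following this back through the levels loses a factor of $9$ at each, and there are only $L$ levels.

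In Algorithm 2, the gate estimates $p_{j,g}(x)$ by sampling from a polynomial. The total weight of its coefficients does not depend on $k$, so neither does the number of tests. Shifting the threshold by $2\eta$ makes the approximation error cost coverage rather than accuracy. This keeps $t$ logarithmic in $1/\varepsilon$.

The draws prescribe that a fraction $u_K$ of each cell be covered. A large cell that cannot be divided would prevent this, which is the reason for guessing $H$. Inside $U$ the program must cover everything, and outside $U$ every piece is small. Appendix A contains the proofs.

### 4.2. Generalization

For fixed $L,\gamma,\varepsilon$, the outputs have descriptions of the same order of length as the benchmark's. The finite-class argument used by Frost et al. (2024) therefore applies.

**Claim 6** *Fix $L,\gamma,\varepsilon$, and let the examples be i.i.d. With probability at least $1-\beta$, the following holds for the lists in Theorem 3(a) and (b), with*

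$$\zeta=O\Big(\sqrt{(k\log N+\log(1/\beta))/n}\Big).$$

*The true coverage is within $\zeta$ of the empirical coverage $\hat c$, and the true mistake rate is within $2\zeta/\hat c$ of the empirical one.*

## 5. Conclusion

Coverage and mistakes can be approximated arbitrarily well by short lists, in time whose exponent is an arbitrarily small fraction of that of exhaustive search. The results are theoretical: the constant in the length is exponential in $L$ for Algorithm 1 and roughly doubly exponential for Algorithm 2. We leave two questions open. Can mistake rate $(1+\gamma)b+\varepsilon$ be reached in time $N^{\delta k}$ with $O(k)$ rules and no hand-offs? Can exponent $\tilde O(\sqrt k)$ be reached with length polynomial in $k$?

## Appendix A. Proof of main theorem

Cut the benchmark into consecutive sublists $g_1^*,\dots,g_L^*$ of length at most $m$. Each is a block, because any example it covers is covered by the benchmark. Let $S_j$ be the set of rules preceding $g_j^*$. The *benchmark solution* sets $\mu_j(g_j^*)=1$ and $\pi_{j,g_j^*}=z_{S_j}$, with all other values zero. It satisfies (1)–(3).

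For any solution of (1)–(3), define $Z_j(x)=\sum_{i\le j}\sum_g\mu_i(g)A_g(x)$. Since a block covers at most $C$ examples,

$$\operatorname{cov}(x)\le Z_L(x)\le L,\qquad\sum_xZ_L(x)\le LC.\tag{6}$$

Quantities divided by $\mu_j(g)$ are used only when $\mu_j(g)>0$.

### A.1. Conjunctive gates

Setting $\nu_{ij}(g_i^*,g_j^*)=1$ extends the benchmark solution to (4), because $z_{S_j}\ge1-\sum_{i<j}A_{g_i^*}$. So the program is feasible. Fix any solution and put

$$s_{j,g}(x)=\sum_{i<j}\sum_h\frac{\nu_{ij}(h,g)}{\mu_j(g)}A_h(x).$$

By (4),

$$p_{j,g}(x)\ge1-s_{j,g}(x),\qquad\mathbb E_{g\sim\mu_j}\,s_{j,g}(x)=Z_{j-1}(x).\tag{7}$$

**Claim 7** *Given the level $j$ and block $g$ of a draw, its gate opens on $x$ with probability at most $4p_{j,g}(x)+Q^{-3}$. If $s_{j,g}(x)\le1/8$, it opens with probability at least $1/2$.*

**Proof** Write $s=s_{j,g}(x)=\sum_{i<j}s_i$, where $s_i$ is the contribution of level $i$. One test is true with probability $\prod_i(1-s_i)^{4q}$.

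If $s\le1/8$, this is at least $(7/8)^{4q}\ge1/Q$. The gate then opens with probability at least $1-e^{-1}\ge1/2$.

If $s\ge3/4$, the gate opens with probability at most $Qe^{-3q}\le8^{-q}=Q^{-3}$. If $s<3/4$, then $4p_{j,g}(x)>1$ by (7), and the upper bound is trivial. ∎

**Lemma 8** *One execution of Steps 2–3 of Algorithm 1 meets the coverage and mistake bounds with probability at least $1/2$.*

**Proof** The list covers exactly the examples passed by some draw. It labels each of them as the block of some passing draw does.

*Coverage in one round.* Fix $x$, and let

$$v_j=\Pr_{g\sim\mu_j}\big[A_g(x)=1\text{ and }s_{j,g}(x)\le1/8\big].$$

Markov's inequality and (7) give $Z_j(x)-Z_{j-1}(x)\le v_j+8Z_{j-1}(x)$. Hence

$$\operatorname{cov}(x)\le Z_L(x)\le9^{L-1}\sum_jv_j.$$

By Claim 7, some draw of a given round passes $x$ with probability at least

$$1-\exp\Big(-\frac12\sum_jv_j\Big)\ge1-\exp\Big(-\frac{\operatorname{cov}(x)}{2\cdot9^{L-1}}\Big)\ge9^{-L}\operatorname{cov}(x).$$

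The last step uses $1-e^{-a}\ge a/2$ on $[0,1]$.

*Total coverage.* Let $\tau$ be the first round after which at least $(1-\gamma)C$ examples are covered, with $\tau=\infty$ if there is none. Until then, (2) shows that the uncovered examples have total $\operatorname{cov}$ at least $\gamma C$. Conditionally on the past, each round up to $\tau$ therefore adds at least $9^{-L}\gamma C$ examples in expectation.

A round adds at most $LC$ examples, so at most $(L+1)C$ are covered after round $\min\{\tau,M\}$. It follows that

$$(L+1)C\ge9^{-L}\gamma C\;\mathbb E\min\{\tau,M\}\ge9^{-L}\gamma CM\Pr[\tau>M].$$

By the choice of $M$, we get $\Pr[\tau>M]\le1/4$.

*Mistakes.* By Claim 7, (3) and (6), the expected number of mistakes is at most

$$M\sum_x\sum_{j,g}\mu_j(g)E_g(x)\big(4p_{j,g}(x)+Q^{-3}\big)\le M\big(4B+LCQ^{-3}\big).$$

The number exceeds four times this bound with probability at most $1/4$. If neither failure occurs, at least $(1-\gamma)C\ge C/2$ examples are covered. The mistake rate is then at most $32Mb+8MLQ^{-3}\le32Mb+\varepsilon$. ∎

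**Proof (of Theorem 3(a))** Since $Lm\le2k$, the length is at most $MLQm\le2MQk$ and the width is at most $1+4q(L-1)m\le8qk$. Also $Q\le2(8ML/\varepsilon)^{1/3}$, which gives the stated length.

There are at most $N^{m+1}$ blocks and $L\le N$. The program therefore has size $N^{O(k/L)}\mathrm{poly}(n)$, and it is solved in time polynomial in its size. By Lemma 8, the expected number of rounding attempts is at most two. ∎

### A.2. Polynomial gates

**Claim 9** *For every set $S$ of at most $k$ rules there are coefficients $a_T$, indexed by $T\subseteq S$ with $|T|\le w$, such that $\sum_T|a_T|\le W$ and $|z_S-\sum_Ta_Tz_T|\le\eta$ everywhere.*

**Proof** Split $S$ into $L^2$ groups, possibly empty, of size at most $\lceil k/L^2\rceil$. Let $\bar z$ be the average of their tests, and let $\lambda=1+L^{-2}$. With $\mathrm{Ch}_d$ the Chebyshev polynomial of degree $d$, put

$$P=\mathrm{Ch}_d(\lambda\bar z)/\mathrm{Ch}_d(\lambda).$$

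If $z_S=1$, then $P=1$. Otherwise $0\le\lambda\bar z\le1$, so the numerator has absolute value at most $1$. The denominator satisfies

$$\mathrm{Ch}_d(\lambda)\ge\tfrac12\big(\lambda+\sqrt{\lambda^2-1}\big)^d\ge\tfrac12(1+1/L)^d\ge\tfrac12\,2^{d/L}\ge1/\eta.$$

Thus $|P-z_S|\le\eta$.

The recurrence $\mathrm{Ch}_{i+1}(y)=2y\,\mathrm{Ch}_i(y)-\mathrm{Ch}_{i-1}(y)$ shows that the absolute coefficients of $\mathrm{Ch}_d$ sum to at most $3^d$. As $\lambda\le2$ and $\mathrm{Ch}_d(\lambda)\ge1$, those of $P$, viewed as a polynomial in $\bar z$, sum to at most $6^d$. Finally, $z_Tz_{T'}=z_{T\cup T'}$. Each power $\bar z^{\,i}$ with $i\le d$ is therefore a convex combination of tests on unions of at most $d$ groups. ∎

**Claim 10** *$\mathrm{LP}(H)$ is feasible for some $H$ with $|H|\le\min\{k,1/\sigma\}$.*

**Proof** Start with $H=\emptyset$. While some benchmark rule is not light, add it to $H$. Each addition enlarges $U$ by more than $\sigma C$, and $U$ stays inside the benchmark's covered set. So the process stops with $|H|\le\min\{k,1/\sigma\}$.

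All benchmark rules are now light, and the benchmark solution has $\operatorname{cov}=1$ on $U$. Take $a_{j,g_j^*,T}$ from Claim 9 applied to $S_j$, and set the other coefficients to zero. ∎

From now on, fix any $H$ and any solution of $\mathrm{LP}(H)$.

**Claim 11** *Given the level $j$ and block $g$ of a draw, its gate opens on $x\in X$ with probability between $p_{j,g}(x)-5\eta$ and $p_{j,g}(x)+\varepsilon\eta$.*

**Proof** Write $p=p_{j,g}(x)\in[0,1]$. The sampled functions take values in $[-W,W]$, and by (5) their mean at $x$ is within $\eta$ of $p$. By Hoeffding's inequality, their average is within $2\eta$ of $p$ except with probability at most $2e^{-D\eta^2/(2W^2)}\le\varepsilon\eta$.

Given such an average, the threshold lies below it with probability in $[p-4\eta,p]$. The exceptional event changes the probability by at most $\varepsilon\eta\le\eta$. ∎

Define the *deficit* $\Delta$ and the *fractional number of mistakes* $F$ by

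$$\Delta=\Big(C-\sum_xu(x)\Big)_++\sum_{x\in U}\big(1-u(x)\big),$$

$$F=\frac1J\sum_x\#\{\text{draws that pass }x\text{ and whose block errs on }x\}.$$

**Lemma 12** *With probability at least $\sigma/4$, both $\Delta\le\sigma^2C$ and $F\le(1+\sigma)(B+\varepsilon\rho C)$.*

**Proof** Let $v(x)=\mathbb EY(x)$ and $V=\sum_xY(x)$. Claim 11, (2), (6) and $\eta L=\rho$ give

$$\operatorname{cov}(x)-5\rho\le v(x)\le1+\rho,\qquad(1-5\rho)C\le\mathbb EV\le(1+\rho)C.\tag{8}$$

*Fluctuations.* The variable $Y(x)$ is a sum of independent terms in $[0,1/J]$, one for each draw. Likewise, $V$ is a sum of independent terms in $[0,C/J]$. Hence

$$\operatorname{Var}Y(x)\le\rho^2v(x),\qquad\operatorname{Var}V\le\rho^2C\,\mathbb EV.$$

In particular, $\mathbb E|Y(x)-v(x)|\le2\rho$ and $\mathbb E|V-\mathbb EV|\le2\rho C$.

*Loss from truncation.* If $Y(x)>1$, then (8) and the inequality $a\le\rho+a^2/(4\rho)$ give

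$$Y(x)-1\le Y(x)-v(x)+\rho\le2\rho Y(x)+\frac{(Y(x)-v(x))^2}{4\rho}.$$

The last expression is always nonnegative, so $\mathbb E(Y(x)-1)_+\le\frac94\rho\,v(x)$. The sum over $x$ is at most $3\rho C$.

*Bounding the deficit.* We have

$$C-\sum_xu(x)=(C-\mathbb EV)+(\mathbb EV-V)+\sum_x(Y(x)-1)_+.$$

The first term of $\Delta$ therefore has expectation at most $(5+2+3)\rho C$.

For $x\in U$ we have $\operatorname{cov}(x)=1$, so $1-u(x)\le5\rho+|Y(x)-v(x)|$. Also $|U|\le C$ by (2). The second term thus has expectation at most $7\rho C$. By Markov's inequality,

$$\Pr[\Delta>\sigma^2C]\le17\rho/\sigma^2\le\sigma/4.$$

*Bounding the mistakes.* Claim 11, (3) and (6) give $\mathbb EF\le B+\varepsilon\eta LC=B+\varepsilon\rho C$. The bound on $F$ fails with probability at most $1/(1+\sigma)\le1-\sigma/2$. A union bound finishes the proof. ∎

**Lemma 13** *In the event of Lemma 12, the selected pieces contain at least $(1-\gamma)C$ examples. Labeled by their blocks $g_K$, they have mistake rate at most $(1+\gamma)b+\varepsilon$.*

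**Proof** Each cell lies inside or outside $U$, since $z_H$ is one of the tests. Each draw passes all of a cell or none of it.

For $u_K>0$, let $e_K$ be the number of mistakes of $g_K$ on $K$. At least $Ju_K$ draws pass $K$, and each makes at least $e_K$ mistakes there. So, summing over these cells,

$$\sum_Ku_Ke_K\le F.\tag{9}$$

*Inside $U$.* An unselected cell has $1-u_K>\sigma$. Such cells contain at most $\Delta/\sigma\le\sigma C$ examples in total. A selected cell has $e_K\le u_Ke_K/(1-\sigma)$.

*Outside $U$.* Let piece $i$ have $n_i$ examples and $e_i$ mistakes, and let $u_i$ be the value of $u$ on it. One light rule fires on the whole piece, so $n_i\le\sigma C$. The size limit in Step 6 equals $\sum_iu_in_i$. The selected prefix $I$ therefore satisfies

$$\sum_iu_in_i-\sigma C\le\sum_{i\in I}n_i\le\sum_iu_in_i.$$

Let $\theta$ be the largest mistake rate in $I$, or $0$ if $I$ is empty. The sorting and the upper bound above give

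$$\sum_{i\in I}(1-u_i)e_i\le\theta\sum_{i\in I}(1-u_i)n_i\le\theta\sum_{i\notin I}u_in_i\le\sum_{i\notin I}u_ie_i.$$

Hence $\sum_{i\in I}e_i\le\sum_iu_ie_i$.

*Combining the two parts.* The number of selected examples is at least

$$\sum_xu(x)-2\sigma C\ge(1-\sigma^2-2\sigma)C\ge(1-3\sigma)C\ge(1-\gamma)C.$$

By (9), they include at most $F/(1-\sigma)$ mistakes. The mistake rate is at most

$$\frac{(1+\sigma)(b+\varepsilon\rho)}{(1-\sigma)(1-3\sigma)}\le\frac{b+\varepsilon\rho}{1-5\sigma}\le(1+\gamma)b+\varepsilon.\qquad∎$$

**Proof (of Theorem 3(b))**

*The list implements the selection.* An example in cell $K$ satisfies $\varphi_{K'}$ only if every test true on $K'$ is true on $K$. If $K'\ne K$, this forces $K'$ to have fewer true tests, so $K'$ comes later. The example therefore reaches the rules of its own cell. There it gets the label given by $g_K$ if its piece was selected, and $\perp$ otherwise. By Lemmas 12 and 13, each attempt succeeds with probability at least $\sigma/4$.

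*Size.* There are at most $2^t$ cells, each contributing at most $m+1\le k+1$ rules. Every test has at most $k$ literals, so the width is at most $tk+1$. Since $1/\eta=10^5L/\gamma^3$, we have $d=O(L\log(L/\gamma))$ and $W=(L/\gamma)^{O(L)}$. This gives the bound on $t$.

*Running time.* As $L\le\sqrt k$, we have $w\le2dk/L^2=O((k/L)\log(L/\gamma))$. We solve $N^{O(1/\gamma)}$ programs, each of size $N^{O(m+w)}\mathrm{poly}(n,t)$. Only the at most $n$ nonempty cells are built. A threshold matters only through its position among the $2D+1$ possible averages, so it can be sampled with rational probabilities. The expected number of attempts is at most $4/\sigma$. ∎

**Proof (of Theorem 3(c))** Take a selected example $x$ in cell $K$, and let $r$ be the first rule of $g_K$ that fires on it. For each false test $z_T$, choose a rule of $T$ that fires on $x$. Form the conjunction of $\varphi_K$, the chosen rules, $r$, and the negations of the rules preceding $r$ in $g_K$. Give it the label of $r$.

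This conjunction holds on $x$, and on $X$ it holds only within the piece of $x$. The distinct conjunctions obtained in this way therefore reproduce the answers of (b) on $X$. Conjunctions from different pieces contain contradictory literals, and those from one piece share a label. So their order is irrelevant.

A conjunction is determined by one of at most $k+1$ choices for each test, together with $r$. There are thus at most $(k+1)^{t+1}$ of them, each of width at most $tk+m\le(t+1)k$. ∎

## Appendix B. Generalization

**Proof (of Claim 6)** The list in (a) is determined by a constant number of sequences of at most $k$ rules. The list in (b) is determined by its tests and a record for each of the at most $2^t$ patterns. The record says whether the pattern occurs and gives its block, if any, and the selected positions. So both lists lie in a class $\mathcal H$ that does not depend on the sample and has $\ln|\mathcal H|=O(k\log N)$.

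For a list in $\mathcal H$, let $c_0$ be the probability of covering an example and $e_0$ the probability of covering it with a wrong label. Let $\hat c$ and $\hat e$ be the empirical versions. Put $\zeta=\sqrt{\ln(4|\mathcal H|/\beta)/(2n)}$.

By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every list in $\mathcal H$ has $|c_0-\hat c|\le\zeta$ and $|e_0-\hat e|\le\zeta$. Almost surely, $\hat c>0$ implies $c_0>0$. In that case

$$\Big|\frac{e_0}{c_0}-\frac{\hat e}{\hat c}\Big|\le\frac{|e_0-\hat e|}{\hat c}+\frac{e_0}{c_0}\cdot\frac{|c_0-\hat c|}{\hat c}\le\frac{2\zeta}{\hat c}.\qquad∎$$

## Appendix C. Exhaustive search and the additive term

**Proof (of Claim 4)** The examples covered by a list depend only on its set $S$ of rules. Let $e(S)$ be the least number of mistakes over all orderings of $S$. Then $e(\emptyset)=0$, and conditioning on the last rule gives

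$$e(S)=\min_{r\in S}\Big(e(S\setminus\{r\})+\#\{x:\ r\text{ is the only rule of }S\text{ firing on }x\text{, and it errs}\}\Big).$$

All these counts, and the coverage of $S$, take $O(kn)$ operations. Compute them for every $|S|\le k$. Among the sets with coverage at least $c$, return an optimal ordering of one with the least mistake rate. ∎

**Proof (of Claim 5)** Let the universe be $\Omega$. The examples are the elements of $\Omega$, labeled $0$, and $\lceil|\Omega|/\kappa\rceil$ extra examples that belong to no set, labeled $1$. For each set, $\mathcal R$ contains a rule that fires on its members and has label $0$. It also contains a rule that always fires and has label $1$.

A cover of size $k$, followed by this last rule, is a benchmark of length $k+1$ with $c=1$ and $b=0$. The returned list covers at least $\kappa n>|\Omega|$ examples. So it covers an extra example and labels it $1$.

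An element of $\Omega$ outside all the sets mentioned by the list would receive the same label, which would be a mistake. The mentioned sets therefore cover $\Omega$. ∎
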